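# On the variance of the regularized solution: a proof by counting dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order regularization on the unit interval has a Bayesian interpretation in which the value of the restored function at a point is a random variable. Keren and Nissenboim proved that its variance is half the diagonal of a reproducing kernel, and also half the maximum of a Rayleigh quotient. This note derives their theorem from Taylor's formula, a count of dimensions and the completion of one square. The assumptions are those of their model: Gaussian noise, a positive weight on the squared second derivative, and at least two distinct sampling points. The proof needs no comparison of norms, completeness, Riesz theorem, boundary conditions or limit of priors. It produces a formula for the kernel from which two more of their theorems can be read off: the kernel is a cubic spline, and between sampling points the variance is a polynomial of degree at most six. The degree is shown to be exactly six if and only if there are at least three distinct sampling points.

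## 1. Regularization and its uncertainty

Finitely many noisy measurements do not determine a function. Regularization selects one by balancing fidelity to the measurements against roughness. Given values $y_1,\dots,y_l$ measured at sampling points $x_1,\dots,x_l\in[0,1]$, and a weight $\lambda>0$, one minimizes

$$M(f)=\sum_{i=1}^l[f(x_i)-y_i]^2+\lambda\int_0^1[f''(t)]^2\,\mathrm dt .$$

The admissible functions form the Sobolev space $H$ of real functions on $[0,1]$ with $f'$ absolutely continuous and $f''$ square integrable. The quadratic part of $M$ comes from the bilinear form

$$(f,g)=\sum_{i=1}^l f(x_i)g(x_i)+\lambda\int_0^1f''(t)g''(t)\,\mathrm dt,\qquad \|f\|^2=(f,f).\tag{1}$$

Throughout, *at least two of the sampling points are distinct*. Repetitions and the endpoints $0,1$ are allowed. This is exactly the condition for (1) to be an inner product, since $\|f\|=0$ means that $f$ is a linear function vanishing at every $x_i$.

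How far can the minimizer be trusted at a point $x$? Keren and Nissenboim [5], continuing work of Keren and Werman [6], weight each $f$ by $\exp(-M(f))$ and answer with the variance $V_x$ of $f(x)$. Their main result [5, theorem 2] is that

$$V_x=\frac12\|h_x\|^2=\frac12h_x(x)=\frac12\sup_{0\ne f\in H}\frac{f^2(x)}{\sum_{i=1}^lf^2(x_i)+\lambda\int_0^1[f''(t)]^2\,\mathrm dt}\tag{2}$$

for all $0\le x\le1$. Here $h_x\in H$ is the reproducing kernel, defined by $(f,h_x)=f(x)$ for all $f\in H$.

The difficulty in (2) is to show that $h_x$ exists. Below, this is reduced to the fact that an injective linear map between spaces of the same finite dimension is onto. The complete proof of (2) occupies sections 3, 4.1 and 4.2. The other four theorems of [5] are then obtained as consequences. No result of [5] is assumed.

## 2. Previous work

Three existing approaches lead to (2). They are described here together with their relation to the present proof.

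### 2.1. Completeness and the Riesz theorem

In [5], a chain of estimates shows that evaluation is bounded and that (1) is equivalent to the Sobolev inner product. Completeness of $H$ and the Riesz theorem then supply $h_x$, and the variance is computed with Gaussian measures on Hilbert space, as in Larkin [8]. Heckman [3] gives an accessible account of the Hilbert space method for smoothing splines.

Even with shorter estimates, this approach rests on completeness and gives only the existence of $h_x$. Its form is found in [5] from $4(l+2)$ linear conditions, and the polynomial form of $V_x$ by differentiating their determinant, which is displayed for $l=2$ and has order 16. Here a single identity replaces all of these steps.

### 2.2. Diffuse priors and kriging

Wahba [13, 14] starts from integrated Brownian motion plus a random linear function, conditions on the data, and lets the variance of the linear part tend to infinity. Intrinsic kriging [9] treats the linear functions through side conditions and a bordered matrix. The relation between posterior variance and worst-case error is surveyed in [4], and Unser [12] treats general penalties with a null space.

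The bound of six on the degree is visible in the resulting matrix formulas. To reach (2) this way, one constructs a prior kernel, handles the unpenalized linear functions separately, and verifies that the outcome is the kernel of (1). The proof below has no prior kernel, and the linear functions enter it as two ordinary members of a basis.

### 2.3. Finite-dimensional reductions

Schoenberg [11] showed that the minimizer of $M$ is a spline, and Kimeldorf and Wahba [7] gave the general reduction of such problems to finite dimensions. Raket [10] splits a spline process into a Hermite interpolant and independent clamped bridges. This also exhibits a piecewise polynomial variance. It uses Green's identity and the Green's function of a clamped beam, neither of which is needed here.

The tools used below are classical. Kernels are obtained from Taylor's formula in [2] and [15, chapter 1], deducing existence from uniqueness is a familiar device in spline theory, and lemma 1 is the standard reduction of a Gaussian integral to a line, which also appears in [5]. The contribution of this note is to apply the dimension count directly to (1), with $f(0)$ and $f'(0)$ added to the sampled values. I have not seen this argument, or the leading coefficient in theorem 3, elsewhere.

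## 3. The uncertainty on a finite-dimensional subspace

Put $Y(f)=\sum_iy_if(x_i)$, so that

$$M(f)=\|f\|^2-2Y(f)+\sum_iy_i^2.\tag{3}$$

On a finite-dimensional subspace $E\subset H$, the weight $\exp(-M)$ can be normalized to a probability density with respect to Lebesgue measure. A functional is said to have a given distribution *on $H$* if it has that distribution on all sufficiently large $E$, that is, on all those containing some fixed finite-dimensional subspace. Section 4.3 checks that this agrees with the integral used in [5].

Say that $k\in H$ *represents* a functional $L$ if $L(f)=(f,k)$ for all $f\in H$. There is at most one such $k$, because the difference of two is orthogonal to itself.

**Lemma 1.** *If $k\neq0$ represents $L$, then on every finite-dimensional $E$ containing $k$, and hence on $H$, the functional $L$ is normally distributed with mean $Y(k)$ and variance $\frac12\|k\|^2$.*

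**Proof.** Write $f\in E$ as $f=r+uk/\|k\|^2$, where $u=L(f)$ and $r\in E$ is orthogonal to $k$. By (3),

$$M(f)=M(r)+\frac{u^2-2uY(k)}{\|k\|^2}.$$

In the linear coordinates $(r,u)$ the density is therefore a function of $r$ times $\exp(-[u-Y(k)]^2/\|k\|^2)$. □

## 4. The infinite-dimensional case

### 4.1. Taylor's formula and a count of dimensions

Write $u_+=\max\{u,0\}$. For $0\le x\le1$ define $g_x\in H$ by

$$g_x(t)=\frac{(x-t)_+^3}{6\lambda},\qquad\text{so that}\qquad\lambda g_x''(t)=(x-t)_+ .$$

Taylor's formula gives $\int_0^1(x-t)_+f''(t)\,\mathrm dt=f(x)-f(0)-xf'(0)$. Thus, for every $f\in H$,

$$(f,g_x)=f(x)-f(0)-xf'(0)+\sum_{i=1}^lg_x(x_i)f(x_i).\tag{4}$$

Let $z_1<\dots<z_m$ be the distinct nonzero sampling points, and let

$$S=\operatorname{span}\{1,\;t,\;g_{z_1},\dots,g_{z_m}\}.$$

These $m+2$ functions are linearly independent. Indeed, the third derivative of $\alpha+\beta t+\sum_jc_jg_{z_j}$ just to the left of $z_j$ is $-(c_j+\dots+c_m)/\lambda$. If the combination vanishes, then all the $c_j$ vanish, and hence so do $\alpha$ and $\beta$.

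**Lemma 2.** *The functionals $f(0)$, $f'(0)$ and $f(x_i)$, $1\le i\le l$, are represented by elements of $S$.*

**Proof.** Let $F$ be the space of functionals on $H$ spanned by $f(0),f'(0),f(z_1),\dots,f(z_m)$. It contains every $f(x_i)$. The linear map $s\mapsto(\,\cdot\,,s)$ sends $S$ into $F$, by (4) and the identities $(f,1)=\sum_if(x_i)$ and $(f,t)=\sum_ix_if(x_i)$. It is injective, because $(s,s)>0$ for $s\ne0$. Since $\dim F\le m+2=\dim S$, it is onto. □

Denote the representers of $f(0)$, $f'(0)$ and $f(x_i)$ by $h_0$, $d$ and $h_{x_i}$, respectively.

### 4.2. The variance

**Theorem 1** ([5, theorem 2]). *Let $\lambda>0$ and let at least two sampling points be distinct. For every $0\le x\le1$, evaluation at $x$ is represented by*

$$h_x=g_x+h_0+xd-\sum_{i=1}^lg_x(x_i)\,h_{x_i}.\tag{5}$$

*The value $f(x)$ is normally distributed, and its variance satisfies (2), with the supremum attained at $h_x$. Its mean is $f_0(x)$, where $f_0=\sum_iy_ih_{x_i}$ is the unique minimizer of $M$.*

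**Proof.** Solving (4) for $f(x)$ gives $f(x)=(f,h_x)$, with $h_x$ as in (5). The choice $f=1$ shows that $h_x\ne0$, so by lemma 1, $f(x)$ is normal with variance $\frac12\|h_x\|^2$. The choice $f=h_x$ gives $\|h_x\|^2=h_x(x)$. By the Cauchy–Schwarz inequality, $f^2(x)\le\|f\|^2\|h_x\|^2$, with equality at $f=h_x$. This proves (2).

Finally, $Y(f)=(f,f_0)$, so (3) reads $M(f)=\|f-f_0\|^2+\text{const}$. The mean of $f(x)$ is $Y(h_x)=(f_0,h_x)=f_0(x)$. □

### 4.3. Agreement with the Gaussian measure

In [5] the random function is $f_0+f$, where $f$ follows a centered Gaussian cylinder measure. This means that the orthogonal projection $Pf$ onto any finite-dimensional $E$ has density proportional to $\exp(-\|e\|^2)$, $e\in E$. A functional represented by an element of $E$ depends only on $P(f_0+f)$, whose density is proportional to $\exp(-\|e-Pf_0\|^2)$. By Pythagoras' theorem this is proportional to $\exp(-\|e-f_0\|^2)$, and so to $\exp(-M(e))$. The two definitions therefore coincide for such functionals.

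Equations (4) and (5) of [5] are printed with an extra factor $\frac12$ in the exponent, which would double every variance. The normalization used here is the one in the model $\exp(-M)$ and in the statement of theorem 2 of that paper.

### 4.4. Computational consequences

A cubic spline is a twice continuously differentiable function which is a polynomial of degree at most three between consecutive knots.

**Theorem 2** ([5, theorems 4 and 5]). *Under the assumptions of theorem 1, $h_x$ is a cubic spline with knots among $x_1,\dots,x_l,x$, and*

$$2V_x=h_0(x)+x\,d(x)-\frac1{6\lambda}\sum_{i=1}^l(x-x_i)_+^3\,h_{x_i}(x).\tag{6}$$

*In particular, $V_x$ is a polynomial of degree at most six on each of the intervals into which the sampling points divide $[0,1]$.*

**Proof.** By (5), $h_x-g_x\in S$, which proves the first claim. Evaluating (5) at $x$, where $g_x$ vanishes, gives (6). On each of the intervals, every term of (6) is a product of at most two polynomials of degree at most three. □

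The degree can also be determined exactly.

**Theorem 3.** *Under the same assumptions, let $a<b$ be consecutive distinct sampling points. Let $\mu$ be the minimum of $M$ for the step data $y_i=1$ if $x_i\le a$, and $y_i=0$ otherwise. Then the coefficient of $x^6$ in $V_x$ on $[a,b]$ is $-\mu/(72\lambda^2)$. It is nonzero if and only if there are at least three distinct sampling points.*

**Proof.** By (2), $V_x$ does not depend on the $y_i$, so we may take them to be the step data. Then $f_0=\sum_{x_i\le a}h_{x_i}$. Let $c$ be the constant value of $f_0'''$ on $(a,b)$. By (6), the coefficient in question is $-c/(72\lambda)$.

Let $n$ be the number of indices with $x_i\le a$. Since $\|f_0\|^2=Y(f_0)$, equation (3) gives $\mu=n-Y(f_0)$. Choose a smooth $\varphi$ equal to $1$ on $[0,a]$ and to $0$ on $[b,1]$, with $\varphi'(a)=\varphi'(b)=0$. Integration by parts gives

$$n=Y(\varphi)=(\varphi,f_0)=Y(f_0)+\lambda\int_a^b\varphi''f_0''\,\mathrm dt=Y(f_0)+\lambda c .$$

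Hence $c=\mu/\lambda$, as required.

Now $\mu=0$ exactly when a linear function fits the step data. Such a function is nonconstant, so it takes each of the values $0$ and $1$ only once. It therefore exists if and only if there are just two distinct sampling points. □

### 4.5. Equivalence of the norms

The comparison of norms, which is the starting point in [5], now follows from lemma 2.

**Theorem 4** ([5, theorem 1]). *Under the assumptions of theorem 1, $\|\cdot\|$ is equivalent to the Sobolev norm given by $\|f\|_W^2=\int_0^1(f^2+f'^2+f''^2)\,\mathrm dt$.*

**Proof.** We have $\int_0^1f''^2\le\|f\|^2/\lambda$, and lemma 2 gives

$$\max|f'|\le|f'(0)|+\int_0^1|f''|\le(\|d\|+\lambda^{-1/2})\|f\|,\qquad\max|f|\le\|h_0\|\,\|f\|+\max|f'| .$$

Thus $\|f\|_W\le C\|f\|$ for a constant $C$. Conversely, $\max|f|\le\int_0^1(|f|+|f'|)\le\sqrt2\,\|f\|_W$, so $\|f\|^2\le(2l+\lambda)\|f\|_W^2$. □

## 5. Other functionals

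**Theorem 5** ([5, theorem 3]). *Under the assumptions of theorem 1, if $k_1,k_2$ represent $L_1,L_2$, then the variance of $L_1$ is $\frac12\|k_1\|^2$ and the covariance of $L_1$ and $L_2$ is $\frac12(k_1,k_2)$.*

**Proof.** On any $E$ containing $k_1$ and $k_2$, lemma 1 gives the variances of $L_1$, $L_2$ and $L_1+L_2$; the case of a zero functional is trivial. The covariance is therefore $\frac14(\|k_1+k_2\|^2-\|k_1\|^2-\|k_2\|^2)=\frac12(k_1,k_2)$. □

This covers every bounded functional, since $H$ is complete in the Sobolev norm [1], and so theorem 4 and the Riesz theorem provide a representer. Only this last observation uses completeness.

For the derivative the representer can again be written down. Let $q_x(t)=(x-t)_+^2/(2\lambda)$. Then $\lambda q_x''$ is the indicator function of $[0,x]$ almost everywhere, so

$$(f,q_x)=f'(x)-f'(0)+\sum_iq_x(x_i)f(x_i).$$

Hence $d_x=q_x+d-\sum_iq_x(x_i)h_{x_i}$ represents $f'(x)$. Since $\|d_x\|^2=d_x'(x)$ and $q_x'(x)=0$,

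$$2\operatorname{Var}f'(x)=d'(x)-\frac1{2\lambda}\sum_{i=1}^l(x-x_i)_+^2\,h_{x_i}'(x).\tag{7}$$

## 6. An example

Take one sample at $0$ and one at $1$. Substitution in (1) verifies that

$$h_0(t)=1-t,\qquad h_1(t)=t,\qquad d(t)=2t-1+\frac{t(1-t)(2-t)}{6\lambda}.$$

With $p=x(1-x)\in[0,\frac14]$, equations (6) and (7) become

$$2V_x=1-2p+\frac{p^2}{3\lambda},\qquad2\operatorname{Var}f'(x)=2+\frac{1-3p}{3\lambda}.$$

Here $V_x$ has degree four, in accordance with theorem 3. The variance of the derivative is always smallest at $x=\frac12$. Since $V_x$ is convex in $p$, comparing $p=0$ with $p=\frac14$ shows that $x=\frac12$ is its unique maximum point exactly when $\lambda<\frac1{24}$. In that range the value is least certain where the slope is most certain, as observed in [5] for $\lambda=0.01$.

## 7. Summary

For the second-order penalty on an interval, with at least two distinct sampling points, Taylor's formula shows that the inner product (1) maps a space of splines of dimension $m+2$ into the span of $m+2$ functionals. Positivity makes the map injective, and so it is onto. This gives the reproducing kernel in the form (5), and completing a square gives the variance formula of Keren and Nissenboim. The spline form of the kernel and the piecewise polynomial form of the variance are read off from the same identity.
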